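# Sharp Bounds on the Peaks of Network Epidemic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early in an epidemic, the growth rate $\lambda$ and the reproduction number $R_0$ are often better known than the contact network or the shape of the generation time distribution. We determine how high the peak can be given only these two numbers. The setting is the deterministic multi-community Kermack–McKendrick model, for an outbreak that grows from a vanishingly small seed. On every network with reciprocal contacts, and for all generation time distributions, population incidence never exceeds the peak of one homogeneous community with a fixed generation time. In particular it is at most $\frac12\lambda(1-1/R_0)$ per capita, and the constant $\frac12$ is best possible. When ties are removed at a constant rate, Farr's Gaussian curve, held at its maximum after its peak, bounds the root mean square incidence on all such networks. With $R_0$ replaced by the largest row sum of the contact matrix, the fixed generation model is also extremal when a common log-concave removal schedule and depletion act together. Finally, with a common log-concave generation density and no removal of ties, some community always reaches the peak of the classical SIR model, which is at least $\frac14\lambda(1-1/R_0)$.

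## 1. Introduction

The height of an epidemic's peak decides whether a health system can cope with it. The final size in the model of Kermack and McKendrick (1927) does not depend on the timing of transmission, but the peak does. A mechanistic forecast of the peak therefore needs a contact network and a generation time distribution for every pair of groups. Reduced form curves, such as the Gaussian curve of Farr (1840), need far fewer inputs, but it is unclear which mechanisms they describe.

Sarker, Jadbabaie and Shah (2022) connect the two approaches through one mechanism. In their model a community mixes homogeneously, each infection lasts exactly one epoch, and ties are cut at a constant rate, a process they call *degree pruning*. In a large population the expected case curve is then Gaussian. This leaves open what the curve says about an epidemic whose network and generation times are of some other form.

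We show that this mechanism is extremal: **a homogeneous community with a fixed generation time is the worst case.** For example, let $\bar N(t)$ be the per capita incidence of an outbreak in the Kermack–McKendrick model on any network with reciprocal contacts. Then

$$
\sup_t \bar N(t)\;\le\;\lambda P(R_0)\;\le\;\frac{\lambda}{2}\Big(1-\frac1{R_0}\Big), \tag{1}
$$

where $\lambda P(R_0)$ is the peak of the fixed generation model. Thus peak incidence is at most half the growth rate times the herd immunity threshold. The number of communities, their sizes and their degrees do not enter. Each pair of communities may have its own generation time distribution, with no condition on its shape or moments.

Section 2 defines the model and reviews earlier work. Sections 3 and 4 give upper bounds for peaks limited by depletion and by pruning, and Section 5 gives a lower bound. Full proofs are in the appendices.

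**Summary of Contributions.**

- We find the exact maximum of peak incidence over all reciprocal networks and generation times with given $\lambda$ and $R_0$. For directed networks the bound holds with an operator norm in place of $R_0$ (Theorem 3.1).
- We show that under degree pruning the running maximum of Farr's curve is a sharp upper envelope in the same generality (Theorem 4.1).
- We show that the fixed generation model remains extremal when depletion and a common log-concave pruning schedule act together, among networks with a given bound on row sums (Theorem 4.3).
- We find the exact minimum of the highest community peak over all networks with a common log-concave generation density and no pruning. It is attained by the SIR model (Theorem 5.1).

## 2. Modeling Epidemic Peaks

### 2.1 A Mechanistic Model on a Network

There are $r$ communities, with population shares $w_k>0$ that sum to one. Let $N_k(t)$ be the per capita incidence in community $k$, and let $C_k(t)=\int_{-\infty}^tN_k$. The model is

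$$
N_k(t)=(1-C_k(t))\,F_k(t),\qquad
F_k(t)=\sum_{j=1}^r p_{kj}(t)\,B_{kj}\int N_j(t-\tau)\,g_{kj}(d\tau). \tag{2}
$$

Throughout, we assume the following.

- The contact matrix $B$ is nonnegative and irreducible, with spectral radius $R_0>1$.
- Each generation time distribution $g_{kj}$ is a probability measure on $(0,\infty)$.
- Each $p_{kj}:\mathbb R\to[0,1]$ is nonincreasing and equals one for $t\le0$. It is the fraction of ties not yet pruned.

With $p_{kj}\equiv1$, this is the multi-type Kermack–McKendrick model. It contains the multi-group SIR and SEIR equations; see Diekmann, Inaba and Thieme (2025). Contacts are *reciprocal* if $w_kB_{kj}=w_jB_{jk}$.

The growth rate is the unique $\lambda>0$ for which the matrix with entries $B_{kj}\int e^{-\lambda\tau}g_{kj}(d\tau)$ has spectral radius one. Let $v$ be a positive eigenvector of that matrix. An *outbreak with amplitude $v$* is a nonnegative, measurable, locally bounded solution of (2) on $\mathbb R$ with

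$$
e^{-\lambda t}N(t)\to v\qquad\text{as }t\to-\infty .
$$

It exists and is unique (Lemma A.1). Without pruning, such solutions describe the limit of a small seed (Diekmann, 1977). Under regularity conditions they are also the large population limits of stochastic epidemics, up to a random time shift (Barbour and Reinert, 2013). We write $\bar N=\sum_kw_kN_k$.

We measure incidence in a norm on $\mathbb R^r$. A pair $(\|\cdot\|,R)$ is *admissible* if

$$
\|\mathbf 1\|=1,\qquad \|x\|\le\|y\|\ \text{ for }0\le x\le y,\qquad \|Bx\|\le R\|x\|\ \text{ for }x\ge0 .
$$

Necessarily $R\ge R_0$. There are three main examples.

1. For reciprocal contacts, take $\|x\|=(\sum_kw_kx_k^2)^{1/2}$ and $R=R_0$. This is admissible because $B$ is self-adjoint for this norm.
2. For any network, take $\|x\|=\sum_kw_k|x_k|$ and $R=\max_j\sum_kw_kB_{kj}/w_j$, the largest expected number of secondary cases of any type of infective.
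3. For any network, take $\|x\|=\max_k|x_k|$ and $R=\max_k\sum_jB_{kj}$.

In each example $\bar N(t)\le\|N(t)\|$.

### 2.2 The Fixed Generation Model and Farr's Law

Given $R>1$ and $\lambda>0$, put $T=(\log R)/\lambda$. The *fixed generation model* is (2) with one community, reproduction number $R$, generation time exactly $T$, and a pruning schedule $p$. Its outbreak $M$ has growth rate $\lambda$ and satisfies

$$
M(t)=R\,p(t)\,(1-Z(t))\,M(t-T),\qquad Z(t)=\int_{-\infty}^tM. \tag{3}
$$

This is a deterministic, continuous time counterpart of the single community model of Sarker, Jadbabaie and Shah (2022). It has two limiting regimes.

**No pruning.** If $p\equiv1$, the peak of $M$ is $\lambda P(R)$, where

$$
P(R)=\max_{0<x<z}\;x\prod_{n\ge0}\frac{u_n}{e^{u_n}-1},\qquad
u_0=-\log(1-x),\quad u_{n+1}=-\log\Big(1-\frac{u_n}R\Big). \tag{4}
$$

Here $z$ is the positive root of $z=1-e^{-Rz}$. Formula (4) is derived in Appendix B.

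**Negligible depletion.** Iterating (3) gives $M(t)=vG(t)\prod_{n\ge0}(1-Z(t-nT))$, where

$$
G(t)=e^{\lambda t}\prod_{n\ge0}p(t-nT). \tag{5}
$$

Since $Z(t)\le ve^{\lambda t}/\lambda$, we have $M/v\to G$ as $v\to0$. If $T=1$ and $p(t)=\gamma^t$ for $t\ge0$, then $G(n)=R^n\gamma^{n(n+1)/2}$. This is the Gaussian curve in Theorem 4.1 of Sarker, Jadbabaie and Shah (2022), with their $d\beta$ equal to $R\gamma$. The derivation of Farr's law from geometrically declining transmission goes back to Brownlee (1906); see also Santillana et al. (2018).

### 2.3 Earlier Comparisons Between Models

Most rigorous comparisons concern growth rates or cumulative counts. Wallinga and Lipsitch (2007) show that a fixed generation time maximizes $R_0$ for a given growth rate and mean generation time. Wilkinson and Sharkey (2018) order cumulative infections by the variability of the infectious period. Lemonnier, Scaman and Vayatis (2014) bound final sizes through a spectral radius, and Bizzotto, Ball and Britton (2026) give sharp bounds on them from partial knowledge of the contact matrix. An ordering of cumulative curves does not order their slopes, so these results do not identify the highest peak.

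The closest work is by Diekmann et al. (2021). They fix $R_0$ and $\lambda$ in a homogeneous population, and find numerically that compartmental models give lower incidence peaks than models with fixed latent and infectious periods. Theorems 3.1 and 5.1 identify the two extremes of that comparison. Recent work approximates peak prevalence in multistage models (Tverskoi, Gothard and Rempala, 2026), and approximates peak heights from moments of the generation time (arXiv:2612.49035). Our bounds are exact inequalities and apply to networks.

## 3. Peaks Limited by Depletion

### 3.1 Intuition

Incidence does not obey a direct comparison principle, because more cases now leave fewer susceptibles later. Comparing each community with the homogeneous model also fails. A community of high degree can peak far above that model, and $R_0$ puts no limit on degrees.

We instead follow inequalities of the form

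$$
N_k(t)\le K\,C_k(t)^{\alpha}\,y_k^{1-\alpha}\quad\text{for all }k\text{ and }t,\qquad y>0,\quad\|y\|\le1. \tag{6}
$$

With $\alpha=1$ and $K=\lambda$, this says that cumulative cases never grow faster than at the start. With $\alpha=0$, it bounds the peak. Hölder's inequality carries (6) through the network and the generation times, and depletion then lowers the exponent. We choose the successive exponents so that the fixed generation model gives equality at every step.

### 3.2 The Highest Possible Peak

**Theorem 3.1.** *Let $(\|\cdot\|,R)$ be admissible. Every outbreak of (2) with growth rate $\lambda$ satisfies*

$$
\|N(t)\|\le\lambda P(R)\qquad\text{for all }t .
$$

*In particular, if contacts are reciprocal, then $\sup_t\bar N(t)\le\lambda P(R_0)$. The fixed generation model without pruning attains this bound.*

**Corollary 3.2.** *For every $R>1$ we have $P(R)\le\min\{\frac12(1-1/R),\,1/e\}$. Hence (1) holds for reciprocal contacts. The constant $\frac12$ in (1) cannot be lowered.*

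Both statements are proved in Appendix B.

**Interpretation of Assumptions.** Reciprocity concerns only the matrix $B$, and we do not need $g_{kj}=g_{jk}$. Pruning may differ between pairs of communities. It may also respond to case counts, since the theorem applies to whichever nonincreasing paths $p_{kj}$ are realized.

The bound can be read in reverse. For reciprocal contacts, (1) gives

$$
R_0\ge\Big(1-\frac{2}{\lambda}\sup_t\bar N(t)\Big)^{-1}.
$$

This lower bound uses only the case curve and the population size. It needs no information about generation times.

**Example.** Suppose that $R_0=2$ and that cases initially double every week. Formula (4) gives $P(2)\approx0.224$. On any reciprocal network, at most about $2.2\%$ of the population is infected on any one day.

## 4. Peaks Limited by Degree Pruning

A *log-concave schedule* is a nonincreasing function $p:\mathbb R\to(0,1]$ that equals one for $t\le0$ and has a concave logarithm. Thus the relative rate at which ties are removed never falls. Pruning at a constant rate from time zero is the main example.

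### 4.1 Farr's Curve as an Envelope

**Theorem 4.1.** *Let $(\|\cdot\|,R)$ be admissible, and suppose that $p_{kj}\le p$ for all $k,j$, where $p$ is a log-concave schedule. Let $G$ be given by (5) with $T=(\log R)/\lambda$. Then the outbreak with amplitude $v$ satisfies*

$$
\|N(t)\|\le\|v\|\,\max_{s\le t}G(s)\qquad\text{for all }t .
$$

**Corollary 4.2.** *Suppose in addition that $p(t)=\gamma^t$ for $t\ge0$, with $0<\gamma<1$. Then for $t\ge0$,*

$$
\|N(t)\|\le\|v\|\max_{0\le s\le t}e^{-as^2+bs},\qquad
a=\frac{\lambda\log(1/\gamma)}{2\log R},\quad b=\lambda-\tfrac12\log(1/\gamma).
$$

*In particular, $\sup_t\|N(t)\|\le\|v\|\,R^{\lambda/(2\log(1/\gamma))}$.*

The proofs are in Appendix C.1. Since $M/v\to G$ as $v\to0$, the factor multiplying $\|v\|$ in Theorem 4.1 cannot be lowered at any time up to and including the peak of $G$.

In a homogeneous community with fixed generations, the quadratic coefficient of the Gaussian measures the pruning rate. Corollary 4.2 gives the part of that interpretation which holds on all networks. The same curve limits how far cases can rise after pruning begins.

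**Example.** Take $R_0=2$, weekly doubling and reciprocal contacts. Suppose that all ties are pruned at a rate of at least $10\%$ per week. Then $\max G=2^6(0.9)^{21}\approx7.0$. Root mean square incidence therefore stays below about seven times $\|v\|$, the level that unchecked exponential growth would have reached when pruning began.

### 4.2 Pruning and Depletion Together

Theorems 3.1 and 4.1 are each sharp when one mechanism dominates. For the maximum norm we obtain a bound that is sharp for every mixture of the two.

**Theorem 4.3.** *Suppose that every row sum of $B$ is at most $R$, and that $p_{kj}=p$ for a log-concave schedule $p$. Let $M$ be the outbreak of the fixed generation model (3) with parameters $R$, $\lambda$, $p$ and amplitude $\max_kv_k$. Then*

$$
N_k(t)\le\max_{s\le t}M(s)\qquad\text{for all }k\text{ and }t .
$$

The proof, in Appendix C.2, compares two curves at times when their cumulative counts agree. A slower curve reaches each count later and so has faced more pruning. Log-concavity of the schedule ensures that this preserves the comparison.

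## 5. The Lowest Possible Peak

In the classical SIR model the generation time is exponential. Its peak incidence is $\lambda Q(R_0)$, where

$$
Q(R)=\max_{0\le x<1}\frac{(1-x)\,\big(Rx+\log(1-x)\big)}{R-1}.
$$

**Theorem 5.1.** *Suppose that there is no pruning, and that all $g_{kj}$ equal one distribution with a log-concave density. Then on every network, reciprocal or not,*

$$
\max_k\,\sup_tN_k(t)\;\ge\;\lambda Q(R_0)\;\ge\;\lambda\Big(1-\frac1{R_0}\Big)\max\Big\{\frac14,\frac1{2R_0}\Big\}.
$$

*The first inequality is an equality for the SIR model in one community. The constant $\frac14$ cannot be raised.*

The proof is in Appendix D. The assumption covers gamma and Weibull generation times with shape parameter at least one.

For one community with a log-concave generation density and no pruning, Theorems 3.1 and 5.1 give

$$
\frac\lambda4\Big(1-\frac1{R_0}\Big)\le\lambda Q(R_0)\le\sup_tN(t)\le\lambda P(R_0)\le\frac\lambda2\Big(1-\frac1{R_0}\Big).
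$$

In this class, an SIR model matched to $\lambda$ and $R_0$ always gives the most optimistic forecast of peak incidence.

**Example.** Numerically, $Q(2)\approx0.175$. With weekly doubling, such a community peaks at a daily rate between about $1.7\%$ and $2.2\%$.

## 6. Conclusions

The homogeneous model with fixed generations is usually adopted because it is easy to analyze. The results above give a second reason to use it. Matched to $\lambda$ and $R_0$, it gives the exact worst case for peak incidence over all reciprocal networks and generation times. Its Gaussian curve under pruning likewise bounds the rise of all these epidemics.

**Limitations.** The results concern the deterministic model, started from a vanishingly small seed. They do not cover the reopening of ties. The envelopes of Section 4 say nothing about the speed of decline after the peak. We have also not proved Theorem 4.3 for general admissible norms. The exact worst case for pruning and depletion together, in terms of $R_0$ on reciprocal networks, remains open.

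## Appendix A. Construction of the Outbreak

Products, powers and inequalities of vectors are taken coordinatewise, and $\int^t$ means $\int_{-\infty}^t$. Define

$$
(\mathcal Bf)_k(t)=\sum_jB_{kj}\int f_j(t-\tau)\,g_{kj}(d\tau).
$$

The $g_{kj}$ are carried by $(0,\infty)$, so there is a $\theta<1$ with

$$
\mathcal B(ve^{\lambda t})=ve^{\lambda t},\qquad \mathcal B(ve^{2\lambda t})\le\theta\,ve^{2\lambda t}. \tag{7}
$$

For $f\ge0$, let $F^f$ be the force of infection in (2) computed from $f$. Put $U^f(t)=\int^tF^f$ and $\Phi f=F^fe^{-U^f}$. Then $\int^t\Phi f=1-e^{-U^f(t)}$, and (2) is equivalent to $N=\Phi N$. We write $U=U^N$, so that $C=1-e^{-U}$.

Let $\mathcal X$ be the set of measurable $f$ with $0\le f\le ve^{\lambda t}$ and $f=ve^{\lambda t}+O(e^{2\lambda t})$ as $t\to-\infty$.

**Lemma A.1.** *There is exactly one outbreak $N$ with amplitude $v$, and it lies in $\mathcal X$. The map $\Phi$ preserves $\mathcal X$. For every $f\in\mathcal X$, the iterates $\Phi^nf$ and their integrals converge locally uniformly to $N$ and $C$. Each $e^{-\lambda t}N_k(t)$ is nonincreasing, and*

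$$
N\le ve^{\lambda t},\qquad N\le\lambda C. \tag{8}
$$

*If all $p_{kj}$ are positive and continuous, so is $N$.*

*Proof.* Put $\omega(t)=\exp(2\lambda t+Le^{\lambda t})$ with $L>0$. The set $\mathcal X$ is complete for the metric

$$
d(f,\tilde f)=\sup_{k,t}\frac{|f_k(t)-\tilde f_k(t)|}{v_k\,\omega(t)}.
$$

We have $\omega(t-\tau)\le e^{-2\lambda\tau}\omega(t)$ and $e^{\lambda t}\int^t\omega\le\omega(t)/(L\lambda)$. By (7), $|F^f-F^{\tilde f}|\le\theta\,d(f,\tilde f)\,v\omega$. Also

$$
|\Phi f-\Phi\tilde f|\le|F^f-F^{\tilde f}|+ve^{\lambda t}\int^t|F^f-F^{\tilde f}| .
$$

So $\Phi$ has Lipschitz constant at most $\theta(1+\max_kv_k/(L\lambda))$, which is below one for large $L$. Since $0\le\Phi f\le\mathcal Bf\le ve^{\lambda t}$ and $\Phi(ve^{\lambda t})\in\mathcal X$, the map $\Phi$ preserves $\mathcal X$. It therefore has a unique fixed point there, which attracts all of $\mathcal X$.

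Next we show that any outbreak $N$ lies in $\mathcal X$. Put $\Delta=|N-ve^{\lambda t}|$. On any left half-line, and for any $\delta>0$, there is an $A_\delta$ with $\Delta\le\delta ve^{\lambda t}+A_\delta ve^{2\lambda t}$. By (7), $\mathcal B^n\Delta\to0$ pointwise. The function $\Delta_+=(N-ve^{\lambda t})_+$ satisfies $\Delta_+\le\mathcal B\Delta_+$, so it vanishes. For $t\le0$ we have $\Delta\le\mathcal B\Delta+Ave^{2\lambda t}$ for some $A$. Iterating gives $\Delta\le A(1-\theta)^{-1}ve^{2\lambda t}$ there. Hence $N\in\mathcal X$.

The map $\Phi$ preserves the property that each $e^{-\lambda t}f_k$ is nonincreasing. Starting from $ve^{\lambda t}$, we see that $N$ has this property. Thus $N(t-s)\ge e^{-\lambda s}N(t)$ for $s\ge0$, and integration gives $N\le\lambda C$.

If the $p_{kj}$ are continuous, then $\Phi$ preserves continuity. Suppose they are positive. If all coordinates of $N$ are positive on $(-\infty,t_1)$, then (2) makes them positive on $(-\infty,t_1+\delta)$, with $\delta>0$ depending only on the $g_{kj}$. As $N>0$ near $-\infty$, it is positive everywhere. ∎

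We also use a consequence of the arithmetic–geometric mean inequality. For an admissible norm, vectors $x,y>0$ and $\xi\in[0,1]$,

$$
\|x\|\le1,\ \|y\|\le1\quad\Longrightarrow\quad\|x^\xi y^{1-\xi}\|\le\|\xi x+(1-\xi)y\|\le1. \tag{9}
$$

## Appendix B. Proof Details for Section 3

Let $\eta(u)=u/(e^u-1)$, which is decreasing on $(0,\infty)$. If $C=1-e^{-U}$, then

$$
C'/C=\eta(U)\,U'/U. \tag{10}
$$

### B.1 One Step of the Argument

Write $H(\alpha,K)$ for the statement that (6) holds for some vector $y$.

**Lemma B.1.** *Let $u>0$ and $\alpha'\in[0,1]$, and suppose that $\alpha=u+\alpha'\eta(u)$ is at most one. Then $H(\alpha,K)$ implies $H(\alpha',K')$, where*

$$
K'=K\,R^{1-\alpha}\,\frac{e^{-u}u^{\alpha}}{(1-e^{-u})^{\alpha'}}.
$$

*Proof.* Since the $p_{kj}$ are nonincreasing, integration of (2) gives

$$
U_k(t)\ge\sum_jp_{kj}(t)B_{kj}\int C_j(t-\tau)\,g_{kj}(d\tau).
$$

Insert (6) into the formula for $F_k(t)$. Apply Hölder's inequality to the measure $p_{kj}(t)B_{kj}\,g_{kj}(d\tau)$ on pairs $(j,\tau)$. This gives

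$$
F_k(t)\le K\,U_k(t)^\alpha\,(By)_k^{1-\alpha}.
$$

Put $\tilde y=By/R$, so that $\tilde y>0$ and $\|\tilde y\|\le1$. Then

$$
N_k\le KR^{1-\alpha}\,e^{-U_k}U_k^\alpha\;\tilde y_k^{1-\alpha}. \tag{11}
$$

Consider $\psi(x)=e^{-x}x^\alpha(1-e^{-x})^{-\alpha'}$ for $x>0$. We have $x\psi'(x)/\psi(x)=\alpha-x-\alpha'\eta(x)$. The function

$$
x+\alpha'\eta(x)=(1-\alpha')x+\alpha'\frac{x}{1-e^{-x}}
$$

is strictly increasing, tends to $\alpha'$ at zero, and equals $\alpha$ at $u$. Therefore $\alpha'<\alpha$, and $\psi$ is maximal at $u$. Since $C_k=1-e^{-U_k}$, inequality (11) yields

$$
N_k\le K'\,C_k^{\alpha'}\,\tilde y_k^{1-\alpha}.
$$

Take $y'=\tilde y^{\,\xi}$ with $\xi=(1-\alpha)/(1-\alpha')\in[0,1]$. By (9), applied to $\tilde y$ and $\mathbf 1$, we have $\|y'\|\le1$. ∎

### B.2 The Extremal Curve

We use Poincaré's linearization theorem (Milnor, 2006, §8). If an entire function $\Lambda$ fixes zero with $|\Lambda'(0)|>1$, there is a unique entire $\phi$ with $\phi(0)=0$, $\phi'(0)=1$ and $\phi(\Lambda'(0)\zeta)=\Lambda(\phi(\zeta))$.

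Take $\Lambda(x)=1-e^{-Rx}$. By uniqueness, $\phi$ is real on the real axis. The identity $\phi'(R\zeta)=e^{-R\phi(\zeta)}\phi'(\zeta)$ shows that $\phi'>0$ on $[0,\infty)$.

Set $Z(t)=\phi(e^{\lambda t})$, $M=Z'$ and $u(t)=RZ(t-T)$. Then

$$
Z(t)=1-e^{-u(t)},\qquad M(t)=Re^{-u(t)}M(t-T). \tag{12}
$$

So $M$ is the outbreak of (3) without pruning, up to a time shift. The function $Z$ increases from $0$ to $z$. As $R(1-z)<1$, equation (12) shows that $M\to0$ at $+\infty$. Hence $M$ attains its maximum at some time $t^*$.

By (10),

$$
\frac MZ(t)=\eta(u(t))\,\frac MZ(t-T)=\lambda\prod_{n\ge0}\eta(u(t-nT)). \tag{13}
$$

With $x=Z(t)$ and $u_n=u(t-nT)$, this proves that $M(t^*)=\lambda P(R)$, with $P$ as in (4).

Define $\alpha(t)=Z(t)M'(t)/M(t)^2$. By (13), $M/Z$ is decreasing, so $\alpha(t)\le1$. The power series of $\phi$ gives $\alpha(t)=1+O(e^{\lambda t})$ as $t\to-\infty$.

Logarithmic differentiation of (12) gives $(M'/M)(t)=(M'/M)(t-T)-RM(t-T)$. Dividing by $(M/Z)(t-T)$ and using (13), we obtain

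$$
\alpha(t-T)=u(t)+\alpha(t)\,\eta(u(t)). \tag{14}
$$

### B.3 Proof of Theorem 3.1

Let $M_n,Z_n,u_n,\alpha_n$ be the values of these functions at $t^*-nT$, and put $K_n=M_nZ_n^{-\alpha_n}$. Then $\alpha_0=0$ and $K_0=\lambda P(R)$. By (14), $\alpha_{n+1}=u_n+\alpha_n\eta(u_n)$. Thus every $\alpha_n$ is nonnegative, and so lies in $[0,1]$.

Using (12) and $u_n=RZ_{n+1}$, we find

$$
K_{n+1}\,R^{1-\alpha_{n+1}}\,\frac{e^{-u_n}u_n^{\alpha_{n+1}}}{(1-e^{-u_n})^{\alpha_n}}
=\frac{Re^{-u_n}M_{n+1}}{Z_n^{\alpha_n}}=K_n .
$$

By Lemma B.1, $H(\alpha_{n+1},cK_{n+1})$ implies $H(\alpha_n,cK_n)$ for every $c>0$.

Fix $n$. By (8) and $C\le1$, we have $N\le\lambda C^{\alpha_n}$. So $H(\alpha_n,\lambda)$ holds with $y=\mathbf 1$. After $n$ steps with $c=\lambda/K_n$, we reach $H(0,\lambda K_0/K_n)$. Hence

$$
\|N(t)\|\le\lambda K_0/K_n\qquad\text{for all }t .
$$

Now $K_n=(M_n/Z_n)\,Z_n^{1-\alpha_n}$. As $n\to\infty$, we have $M_n/Z_n\to\lambda$, $1-\alpha_n=O(R^{-n})$ and $\log Z_n=O(n)$. Therefore $K_n\to\lambda$, and $\|N(t)\|\le K_0=\lambda P(R)$. ∎

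### B.4 Proof of Corollary 3.2

By (13), $M\le\lambda Z$. Then (12) gives $M\le\lambda ue^{-u}\le\lambda/e$.

Suppose that $M\le\lambda(Z-qZ^2)$ everywhere for some $q\ge0$, as is true for $q=0$. Put $c=q/R$. By (12),

$$
0<M\le\lambda e^{-u}(u-cu^2),
$$

so $0\le c\le1/u$. We claim that

$$
e^{-u}(u-cu^2)\le Z-(c+\tfrac12)Z^2 .
$$

Both sides are affine in $c$, so it suffices to check the endpoints. At $c=0$ the claim is $(1-Z)u\le Z-Z^2/2$. At $c=1/u$ it is $u\ge Z/(1-Z/2)$. Both follow by comparing coefficients in $u=\sum_{n\ge1}Z^n/n$.

Thus $q$ may be replaced by $q/R+\frac12$. On iteration, $q$ tends to $1/(2h)$, where $h=1-1/R$. Hence

$$
M\le\lambda\Big(Z-\frac{Z^2}{2h}\Big)\le\frac{\lambda h}2 .
$$

Theorem 5.1, whose proof does not use this corollary, shows that the SIR peak is at least $\lambda h/(2R)$. Letting $R\downarrow1$ shows that $\frac12$ is optimal. ∎

## Appendix C. Proof Details for Section 4

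### C.1 Proofs of Theorem 4.1 and Corollary 4.2

Put $\tilde v=v/\|v\|$. For $\beta\in[0,1]$, write $J(\beta,K)$ if there is a vector $y>0$ with $\|y\|\le1$ and

$$
N(s)\le K\,(\tilde ve^{\lambda s})^\beta\,y^{1-\beta}\qquad\text{for all }s .
$$

By (8), $J(1,\|v\|)$ holds. By (9), $J(\beta,K)$ implies $\|N(s)\|\le Ke^{\beta\lambda s}$.

**One step.** Suppose that $J(\beta,K)$ holds, and that $p(s)\le Ae^{-\kappa s}$ for all real $s$, where $0\le\kappa\le\beta\lambda$. We apply Hölder's inequality as in Kingman's (1961) proof that the spectral radius is log-convex. With (7), it gives

$$
N(s)\le p(s)\,\mathcal BN(s)\le KAR^{1-\beta}\,e^{-\kappa s}\,(\tilde ve^{\lambda s})^\beta\,(By/R)^{1-\beta}.
$$

Put $\beta'=\beta-\kappa/\lambda$. If $\beta'<1$, define $y'$ by

$$
(y')^{1-\beta'}=\tilde v^{\,\beta-\beta'}(By/R)^{1-\beta}.
$$

Then $\|y'\|\le1$ by (9). If $\beta'=1$, take $y'=\mathbf 1$. In both cases $J(\beta',KAR^{1-\beta})$ holds.

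**Choice of steps.** The function $\log G$ is concave. Fix a time $t$ at which it has a supergradient $\sigma\ge0$. Put $t_j=t-jT$, and choose $n$ with $t_n<0$. By the sum rule for supergradients,

$$
\sigma=\lambda-\sum_{j<n}\kappa_j,
$$

where $-\kappa_j\le0$ is a supergradient of $\log p$ at $t_j$. Thus $p(s)\le A_je^{-\kappa_js}$ for all $s$, with $A_j=p(t_j)e^{\kappa_jt_j}$.

Start from $J(1,\|v\|)$ and apply the step for $j=n-1,\dots,0$ in turn. Each step is allowed because $\sum_j\kappa_j\le\lambda$. At step $j$, the factor $R^{1-\beta}$ equals $\exp(T\sum_{j<i<n}\kappa_i)$. We end with $\beta=\sigma/\lambda$ and

$$
K=\|v\|\prod_{j<n}p(t_j)\,e^{\kappa_j(t_j+jT)}=\|v\|\,G(t)\,e^{-\sigma t}.
$$

Therefore $\|N(s)\|\le\|v\|\,G(t)\,e^{\sigma(s-t)}$ for all $s$.

If $\log G$ has a nonnegative supergradient at $s$, take $t=s$. Otherwise $G$ attains its maximum at some $t<s$, and we take that $t$ with $\sigma=0$. This proves Theorem 4.1.

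For the corollary, note that

$$
\log G(s)=\lambda s-\log(1/\gamma)\sum_{n\ge0}(s-nT)_+ .
$$

For $s\ge0$, the sum is the piecewise linear interpolant, at multiples of $T$, of the convex function $s(s+T)/(2T)$. It is therefore at least that function, and $G(s)\le e^{-as^2+bs}$. The final bound follows from $-as^2+bs\le\lambda^2/(4a)$ for $s\ge0$. ∎

### C.2 Proof of Theorem 4.3

**Lemma C.1.** *For a log-concave schedule, there is a finite $t^*$ such that $M$ is log-concave and nondecreasing on $(-\infty,t^*]$, and nonincreasing on $[t^*,\infty)$.*

*Proof.* Consider positive continuous functions that vanish at $-\infty$, are log-concave before some $t_1\le\infty$, and are nonincreasing after $t_1$. By lowering $t_1$, we may assume that such a function is also nondecreasing before $t_1$.

If $f$ is in this class, so is $F(t)=Rp(t)f(t-T)$. While $F$ is nondecreasing, its integral $U$ is convex, so $Fe^{-U}$ is log-concave. Afterwards $Fe^{-U}$ is nonincreasing. Thus every iterate that starts from the exponential in Lemma A.1 belongs to the class.

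Pass to a subsequence along which the times $t_1$ converge in $[-\infty,\infty]$. The limit $M$ then has the stated shape. The limiting time is finite, because $M$ is positive and integrable. ∎

Put $\bar M(t)=M(\min\{t,t^*\})=\max_{s\le t}M(s)$. This function is log-concave. Define $D$ on $[0,\infty)$ by $D(0)=0$ and $\bar M(t)=D(\int^t\bar M)$. The right derivative of $D$ at $\int^t\bar M$ equals that of $\log\bar M$ at $t$. Hence $D$ is concave.

For positive continuous functions, write $f\preceq\tilde f$ if for every $t$ there is an $s\le t$ with

$$
\int^s\tilde f=\int^tf\qquad\text{and}\qquad f(t)\le\tilde f(s).
$$

This relation is transitive. We claim that if $f\in\mathcal X$ and $f_j\preceq\bar M$ for all $j$, then $(\Phi f)_k\preceq\bar M$ for all $k$. Let $v^*=\max_kv_k$.

**Transmission.** Put $E=(\mathcal Bf)_k$ and $\bar E(t)=R\bar M(t-T)$. The weights $B_{kj}g_{kj}(d\tau)/R$ have total mass at most one, and $D(0)=0$. Jensen's inequality gives

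$$
E(t)\le R\,D\Big(\frac1R\int^tE\Big),\qquad\text{while}\qquad \bar E(t)=R\,D\Big(\frac1R\int^t\bar E\Big).
$$

Define $s(t)$ by $\int^{s(t)}\bar E=\int^tE$. Then $0<s'(t)=E(t)/\bar E(s(t))\le1$. As $t\to-\infty$, we have $s(t)-t\to\lambda^{-1}\log(v_k/v^*)\le0$. So $s(t)\le t$ everywhere.

**Pruning.** Put $\vartheta(t)=p(t)/p(s(t))\le1$. With $\ell$ the right derivative of $\log p$, the right derivative of $\log\vartheta$ is

$$
\ell(t)-\ell(s(t))\,s'(t)\le\ell(s(t))\,(1-s'(t))\le0 .
$$

So $\vartheta$ is nonincreasing. Let $V(t)=\int^tpE$ and $\bar V(t)=\int^tp\bar E$. Since $V'=\vartheta\cdot(\bar V\circ s)'$, we have

$$
\vartheta(t)\,\bar V(s(t))\le V(t)\le\bar V(s(t)).
$$

Choose $s_1\le s(t)$ with $\bar V(s_1)=V(t)$. The function $p\bar E$ is log-concave, so $p\bar E/\bar V$ is nonincreasing. Therefore

$$
(pE)(t)\le\vartheta(t)\,(p\bar E)(s(t))\le\vartheta(t)\,\frac{\bar V(s(t))}{\bar V(s_1)}\,(p\bar E)(s_1)\le(p\bar E)(s_1).
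$$

**Depletion.** Multiply by $e^{-V(t)}=e^{-\bar V(s_1)}$. This gives $(\Phi f)_k\preceq\tilde M$, where $\tilde M=p\bar Ee^{-\bar V}$. The function $\tilde M$ equals $M$ up to $t^*+T$ and is nonincreasing afterwards. So it agrees with $\bar M$ up to $t^*$, and is at most $M(t^*)$ after $t^*$. Hence $\tilde M\preceq\bar M$, which proves the claim.

Finally, take $f_k(t)=M(t-\lambda^{-1}\log(v^*/v_k))$. Then $f\in\mathcal X$ and $f_k\preceq M\preceq\bar M$. By the claim, $(\Phi^nf)_k\preceq\bar M$ for all $n$. Since $\bar M$ is nondecreasing, $(\Phi^nf)_k\le\bar M$ pointwise. Lemma A.1 gives $N_k\le\bar M$. ∎

## Appendix D. Proof of Theorem 5.1

Let $g$ be the common density, and let $*$ denote convolution. Now $Bv=R_0v$. Let $N^\circ$ be the outbreak in one community with the same $g$ and $R_0$, and with amplitude $v^*=\max_kv_k$. Define $C^\circ,F^\circ,U^\circ$ accordingly. Since $C^\circ=1-\exp(-R_0\,g*C^\circ)$, the function $C^\circ$ increases from $0$ to the positive root $z$ of $z=1-e^{-R_0z}$.

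We use two standard facts. Convolution preserves log-concavity (Prékopa, 1973), and a log-concave density has a nondecreasing hazard rate (Barlow and Proschan, 1975). The two sign change arguments below are of the kind used in total positivity (Karlin, 1968).

### D.1 From the Network to One Community

The function $x\mapsto\log(1-\exp(-e^x))$ has derivative $\eta(e^x)$, so it is increasing and concave. Hence the map $C\mapsto1-\exp(-R_0\,g*C)$ preserves log-concavity. By Lemma A.1, $C^\circ$ is log-concave.

Define $\rho$ by $\rho(C^\circ(t))=N^\circ(t)/C^\circ(t)$, and put $\rho=0$ on $[z,\infty)$. Then $\rho$ is nonincreasing, and it is continuous on $(0,z)$.

Let $f^0=(v/v^*)N^\circ\in\mathcal X$ and $f^{n+1}=\Phi f^n$. Put $C^n(t)=\int^tf^n$ and $m_n=\max_kC^n_k$. Then

$$
C^{n+1}=1-\exp(-g*BC^n).
$$

Concavity of $1-e^{-x}$ gives $C^1\ge C^0$. By induction, $C^n$ is nondecreasing in $n$. We claim that

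$$
f^n_k\ge\rho(m_n)\,C^n_k\qquad\text{for all }k. \tag{15}
$$

For $n=0$ this is an equality. Assume it for $n$, and fix $k$ and $t$. We may suppose that $m_{n+1}(t)<z$. Choose $t_0$ with $C^\circ(t_0)=m_{n+1}(t)\ge m_n(t)$.

By (15), $m_n'\ge\rho(m_n)m_n$ almost everywhere. So $(C^\circ)^{-1}\circ m_n$ has slope at least one on $(-\infty,t]$, and

$$
m_n(t-s)\le C^\circ(t_0-s)\qquad\text{for }s\ge0 .
$$

Put $Y=(BC^n)_k$. By (15) and the monotonicity of $\rho$, we have $(Y'/Y)(t-s)\ge\rho(C^\circ(t_0-s))$. Therefore $\chi(s)=Y(t-s)/C^\circ(t_0-s)$ is nonincreasing for $s\ge0$.

Let $\sigma=F^\circ(t_0)/U^\circ(t_0)$. Extend $g$ by zero to negative arguments, and let $\nu$ be the finite signed measure $dg-\sigma g\,ds$. The function $e^{-\sigma s}g(s)$ is log-concave. So $\nu$ is nonnegative to the left of some $s_0\ge0$ and nonpositive to its right.

Integration by parts gives $\int C^\circ(t_0-s)\,\nu(ds)=0$, and hence

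$$
(g*Y')(t)-\sigma\,(g*Y)(t)=\int\big(\chi(s)-\chi(s_0)\big)\,C^\circ(t_0-s)\,\nu(ds)\ge0 .
$$

Also $(g*Y)(t)\le U^\circ(t_0)$, because $C_k^{n+1}(t)\le C^\circ(t_0)$. By (10),

$$
\frac{f^{n+1}_k(t)}{C^{n+1}_k(t)}
=\eta\big((g*Y)(t)\big)\,\frac{(g*Y')(t)}{(g*Y)(t)}
\ge\eta(U^\circ(t_0))\,\sigma=\rho(m_{n+1}(t)).
$$

This proves (15).

Let $n\to\infty$, and put $m=\max_kC_k$. Then $N_k\ge\rho(m)C_k$ whenever $m<z$. Since $m\ge m_0=C^\circ$, the function $m$ takes every value $x\in(0,z)$. At such a time, a community with $C_k=x$ has incidence at least $x\rho(x)$. Therefore

$$
\max_k\,\sup_tN_k(t)\ge\sup_tN^\circ(t).
$$

### D.2 From One Community to the SIR Model

Put $\mu=\lambda/(R_0-1)$ and $\bar g(\tau)=\int_\tau^\infty g$. Then

$$
F^\circ(t)-\mu\big(R_0C^\circ(t)-U^\circ(t)\big)=R_0\int_0^\infty N^\circ(t-\tau)\,\big(g(\tau)-\mu\bar g(\tau)\big)\,d\tau. \tag{16}
$$

Since $\int e^{-\lambda\tau}g(\tau)\,d\tau=1/R_0$, we have

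$$
\int_0^\infty e^{-\lambda\tau}\big(g(\tau)-\mu\bar g(\tau)\big)\,d\tau=\frac1{R_0}-\frac\mu\lambda\Big(1-\frac1{R_0}\Big)=0 .
$$

The hazard rate is nondecreasing, so $g-\mu\bar g$ is first nonpositive and then nonnegative. By Lemma A.1, $e^{\lambda\tau}N^\circ(t-\tau)$ is nondecreasing in $\tau$. It follows that (16) is nonnegative. It vanishes when $g$ is exponential, since the rate of $g$ is then $\mu$.

At the time when $C^\circ=x$, we therefore have

$$
N^\circ\ge\lambda\,\frac{(1-x)\big(R_0x+\log(1-x)\big)}{R_0-1},
$$

with equality for the SIR model. The right side is positive exactly on $(0,z)$. Hence $\sup_tN^\circ(t)\ge\lambda Q(R_0)$, again with equality for the SIR model.

It remains to bound $Q$. Let $h=1-1/R$. From $(1-x)\log(1-x)\ge-x$ we obtain

$$
Q(R)\ge\max_x\,x(1-x/h)=h/4 .
$$

Taking $x=h$ and using $h+(1-h)\log(1-h)\ge h^2/2$ gives $Q(R)\ge h/(2R)$. Finally, dropping the logarithm gives $Q(R)\le1/(4h)$. So $Q(R)/h\to\frac14$ as $R\to\infty$, and the constant $\frac14$ is optimal. ∎
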